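\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{Corollary}{Corollary}
\DeclareMathOperator{\Alt}{Alt}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Gal}{Gal}

\title{An Abel--Ruffini theorem for eigenvalue problems\\ of chains and their Kronecker lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when the roots of the polynomials in a recurrence $p_{n+1}=Qp_n+\gamma p_{n-1}$ can be written in radicals and roots of equations of bounded degree. Here $Q$ is a nonconstant complex polynomial, $\gamma$ is a nonzero constant, and $p_0,p_1$ are coprime. If $p_1^2-p_0p_2$ divides $Q^2+4\gamma$, a Chebyshev formula is exact. Otherwise, for every large $n$ and with a bounded number of exceptional roots, no root can be obtained from the coefficients by radicals and equations of degree less than $n/(\log n)^\kappa$, where $\kappa$ is an absolute constant. This is optimal up to the logarithmic factor. We then classify the tridiagonal $k$-Toeplitz matrices of order $nk$, with nonzero off-diagonal entries, whose eigenvalues have such closed forms. They are those with the spectrum of a chain of constant coupling and diagonal of period at most two. For Kronecker sums and products of chains without a closed form, all but a fraction $\mathcal O(1/n)$ of the eigenvalues obey the same lower bound and have bounded multiplicity.
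\end{abstract}

{\small\noindent\textit{\textbf{Keywords.} three-term recurrences; $k$-Toeplitz matrices; solvability by radicals; Galois groups; heights.}}
\bigskip

Let $Q$ be a complex polynomial of degree $k\ge1$, let $\gamma\ne0$ be a constant, and let
\begin{equation}\label{rec}
p_{n+1}(z)=Q(z)p_n(z)+\gamma p_{n-1}(z).
\end{equation}
The characteristic polynomials of a chain of $n$ identical cells, each with $k$ sites, satisfy such a recurrence. Hariprasad and Venkatapathi \cite{HV} approximated the roots by solving $Q(z)=2\sqrt{-\gamma}\cos\theta$ at Chebyshev angles $\theta$, and corrected the result by a Taylor step. This replaces one equation of degree about $nk$ by $n$ equations of degree $k$. The question behind such a semi-analytical solution is whether some formula of the same kind is exact. We answer it for every recurrence \eqref{rec}, allowing any combination of radicals, cosines of rational multiples of $\pi$, and auxiliary equations of low degree.

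A common factor of $p_0$ and $p_1$ divides every $p_n$, so we remove it and assume that they are coprime. The answer depends on
\[
\Delta=p_1^2-p_0p_2=p_1^2-Qp_0p_1-\gamma p_0^2 .
\]
For $p_0=1$, the zeros of $\Delta$ are the \emph{critical roots} of \cite{HV}, the possible isolated points of the limiting spectrum. If $\Delta$ divides $Q^2+4\gamma$, there is an exact Chebyshev formula. If it does not, then for every large $n$ all but boundedly many roots require an auxiliary equation of degree at least $n/(\log n)^\kappa$ (Theorem \ref{dich}). The reason is that the Galois group involves a product of alternating groups of at least that degree (Theorem \ref{galois}). Series, integrals and other limiting processes lie outside this notion of a formula.

Galois theory was used in \cite{BDEG} to exclude similar formulas for the spectra of particular graphs. Bary-Soroker, Garzoni and Sodin \cite{BGS} obtained alternating or symmetric Galois groups for a class of random tridiagonal matrices, assuming the extended Riemann hypothesis. For deterministic families, Schinzel's theory of lacunary polynomials describes the non-reciprocal factors; see \cite{SSS,FG}. The equation for the roots of \eqref{rec} is reciprocal, and we neither use nor prove irreducibility. We rely on the height bounds of Amoroso and David \cite{AD} and of Amoroso and Zannier \cite{AZ}, and at one point on the classification of finite simple groups. The idea of applying these bounds to several conjugates of one number comes from \cite{AD,AM}. The new step is to show that the critical roots exclude short multiplicative relations among the conjugates, other than those arising from pairs.

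The first part of the paper treats the recurrence. The second classifies the chains with closed-form spectra, and then treats their Kronecker sums and products.

\section{Existence of closed forms and the Galois group of the roots}

Let $K\subset\mathbb C$ be a finitely generated field containing $\gamma$ and the coefficients of $Q,p_0,p_1$. For $\lambda$ algebraic over $K$, let $\mu(\lambda)$ be the least $m\ge1$ such that $\lambda$ lies in a finite tower of fields over $K$ in which each step adjoins either a radical of any order or a root of a polynomial of degree at most $m$. Thus $\mu(\lambda)=1$ means that $\lambda$ is expressible by radicals. Roots of unity count as radicals.

A \emph{section} of a group is a quotient of a subgroup. We use the following standard fact:
\begin{equation}\label{section}
\text{if $j\ge5$ and $\Alt(j)$ is a section of the Galois group of $\lambda$ over $K$, then $\mu(\lambda)\ge j$.}
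\end{equation}
Indeed, after passing to Galois closures over $K$, the group of each step is solvable or embeds in a power of $\Sym(m)$. A nonabelian simple section of the whole group is therefore a section of $\Sym(m)$.

Enlarging $K$ by a finite extension only strengthens our lower bounds, so for those we assume that $K$ contains $\sqrt{-\gamma}$ and the zeros of $\Delta$. Dividing $Q$ by $\sqrt{-\gamma}$ and $p_n$ by $(\sqrt{-\gamma})^n$, we take $\gamma=-1$ in the proofs. Write $Q(z)=t+t^{-1}$. We call $t$, which is defined up to inversion, the \emph{multiplier} of $z$. We call $z$ a \emph{Chebyshev point} if $t$ is a root of unity. Since $Q^2-4$ is not a square, $\mathbb C(z,t)$ is a quadratic extension of $\mathbb C(z)$. Put
\[
\varphi=p_1-p_0t^{-1},\qquad \psi=p_1-p_0t,\qquad g=\psi/\varphi .
\]
Then $\varphi\psi=\Delta\ne0$, and
\begin{equation}\label{binet}
(t-t^{-1})p_n=\varphi t^n-\psi t^{-n},\qquad
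g+g^{-1}=R(z):=2+\frac{(Q^2-4)p_0^2}{\Delta}.
\end{equation}
If $\Delta(\beta)=0$, then $p_0(\beta)\neq0$, the number $\tau=p_1(\beta)/p_0(\beta)$ is a multiplier of $\beta$, and
\begin{equation}\label{crit}
p_n(\beta)=p_0(\beta)\tau^n\ne0 .
\end{equation}
So $\varphi$ and $\psi$ are nonzero at a root $\alpha$ of $p_n$, and there
\begin{equation}\label{root}
g=t^{2n},\qquad R(\alpha)=t^{2n}+t^{-2n}.
\end{equation}
We say that the recurrence is of \emph{Chebyshev type} if $\Delta$ divides $Q^2+4\gamma$. As $\Delta$ and $p_0$ are coprime, this means exactly that $R$ is a polynomial.

\begin{prop}\label{exact}
For a recurrence of Chebyshev type there is an integer $\ell$ with $g^k=\pm t^{-\ell}$. The multiplier of every root of $p_n$ then satisfies $t^{2kn+\ell}=\pm1$.
\end{prop}

\begin{proof}
There are two places of $\mathbb C(z,t)$ over $z=\infty$. The function $t$ has a zero of order $k$ at one, a pole of order $k$ at the other, and no other zeros or poles. Since $R$ is a polynomial, $g$ also has no zeros or poles elsewhere. Hence $g^kt^\ell$ is constant for some $\ell$. The involution $t\mapsto t^{-1}$ inverts $g$, so the constant is $\pm1$. Now use \eqref{root}.
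\end{proof}

\subsection{Heights of the multipliers}

Until Theorem \ref{galois}, the recurrence is not of Chebyshev type, $K$ is a number field, and $n$ is large. Implied constants and the positive constants $c$ do not depend on $n$. Let $h$ be the absolute logarithmic Weil height. We use three published results.
\begin{itemize}
\item[(T)] An irreducible curve in $(\mathbb C^*)^2$ with infinitely many torsion points is a translate of a subtorus \cite{Lang65}.
\item[(AZ)] If $w\neq0$ is not a root of unity and has degree $d$ over the maximal abelian extension $K^{\rm ab}$, then $h(w)\ge c(K)\,d^{-1}(\log 2d)^{-13}$ \cite{AZ}.
\item[(AD)] If $w_1,\dots,w_r$ are multiplicatively independent and generate a number field of degree $d$, then $h(w_1)\cdots h(w_r)\ge c(r)\,d^{-1}(\log3d)^{-\kappa_r}$, where $\kappa_r$ depends only on $r$ \cite{AD}.
\end{itemize}

The degrees of the $p_n$ cannot decrease forever. From some index on, each step therefore raises the degree by $k$ and multiplies the leading coefficient by that of $Q$. In particular $\deg p_n=kn+\mathcal O(1)$. For a root $\alpha$ of $p_n$, equation \eqref{root} gives
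\[
4n\,h(t)\le h(R(\alpha))+\mathcal O(1)=\mathcal O(h(\alpha)+1)=\mathcal O(h(t)+1),
\]
and hence
\begin{equation}\label{small}
h(t)=\mathcal O(1/n).
\end{equation}
Call a root of $p_n$ \emph{ordinary} if it is not a Chebyshev point. By (AZ), an ordinary root satisfies
\begin{equation}\label{deg}
[K(\alpha):K]\ge cn/(\log n)^{13}.
\end{equation}

Let $\Gamma\subset(\mathbb C^*)^2$ be the irreducible curve traced by $(t,g)$. It is defined over $K$, and it contains $(t,t^{2n})$ for each multiplier $t$ of a root of $p_n$. Over a finite pole of $R$, the function $g$ has a zero or a pole while $t$ has neither. So $\Gamma$ is not a translate of a subtorus, and its stabilizer $\Sigma=\{\xi:\xi\Gamma=\Gamma\}$ is finite.

\begin{prop}\label{few}
The ordinary roots of $p_n$ are simple. The number of other roots, with multiplicity, is $\mathcal O(1)$.
\end{prop}

\begin{proof}
By (T), the other roots lie in a fixed finite set. By \eqref{binet}, a root of multiplicity $j$ gives a zero of $t^{2n}/g-1$ of order at least $j$. It therefore gives a zero of order at least $j-1$ of the nonzero differential $2n\,dt/t-dg/g$. This differential has only simple poles, boundedly many of them, so it has boundedly many zeros counted with multiplicity. Thus the sum of $j-1$ over all roots is bounded. By \eqref{deg}, an ordinary root has too many conjugates to be multiple.
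\end{proof}

\begin{prop}\label{classes}
Let $Z$ be the group of first coordinates of $\Sigma$. If two ordinary roots of $p_n$ have multiplicatively dependent multipliers $t,t'$, then $t'$ or $1/t'$ belongs to $Zt$.
\end{prop}

\begin{proof}
After inverting $t'$ if necessary, $t^e=\zeta t'^f$, where $e,f$ are coprime positive integers and $\zeta$ is a root of unity. Put $\xi=(\zeta,\zeta^{2n})$, and let $\Gamma^e$ be the image of $\Gamma$ under the $e$-th power map. The point $(t^e,t^{2ne})$ lies on both $\Gamma^e$ and $\xi\Gamma^f$. These curves are irreducible, defined over $K^{\rm ab}$, and of degrees $\mathcal O(e)$ and $\mathcal O(f)$.

Suppose that they coincide. Let $\Sigma[e]$ be the $e$-torsion of $\Sigma$. The stabilizer of $\Gamma^e$ is $\Sigma^e$, of order $|\Sigma|/|\Sigma[e]|$, so $|\Sigma[e]|=|\Sigma[f]|$. The degree of the first coordinate on $\Gamma^e$ is $e/|\Sigma[e]|$ times its degree on $\Gamma$. Hence $e=f=1$ and $\xi\in\Sigma$, as required.

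Suppose that they differ. By B\'ezout's theorem, $t^e$ has degree $\mathcal O(ef)$ over $K^{\rm ab}$. Then (AZ) and \eqref{small} give $e/n\ge c(ef)^{-2}$, so $ef\ge cn^{1/3}$. In particular, the proposition is now proved for multipliers whose ratio is a root of unity. This applies to the conjugates of $t'$ over $K(t)$, so there are $\mathcal O(1)$ of them, and $K(t,t')$ has degree $\mathcal O(n)$. Choose integers with $if+je=1$ and put $w=t^it'^j$. Then
\[
0<h(w)=h(t)/f=h(t')/e=\mathcal O(n^{-7/6}),
\]
while $w$ has degree $\mathcal O(n)$. This contradicts (AZ).
\end{proof}

\subsection{Conjugates near the critical roots}

For each place $v$ of $K$, fix an embedding of $\overline K$ in the completed algebraic closure $\mathbb C_v$ of $K_v$. Let $|\cdot|_v$ extend the usual real or $p$-adic absolute value, and put $\nu_v=[K_v:\mathbb Q_v]/[K:\mathbb Q]$. The function
\[
G_v(z)=\bigl|\log|t|_v\bigr|
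\]
measures how far $z$ is from the limiting set $|t|_v=1$. At a finite place it equals $\log^+|Q(z)|_v$. The average of $\sum_v\nu_vG_v$ over the conjugates of $z$ is $2h(t)$. So \eqref{small} gives, for each fixed $v$,
\begin{equation}\label{total}
\sum_{p_n(\alpha)=0}G_v(\alpha)=\mathcal O(1).
\end{equation}

Below, $c_v\ge1$ denotes constants equal to $1$ for almost all $v$. For $j\ge0$ and $0\le i<k$, the function $T_{jk+i}=z^i(t^j+t^{-j})$ is a polynomial in $K[z]$ of degree $jk+i$. Since $|z|_v^k\le c_ve^{G_v(z)}$, we have
\begin{equation}\label{Tbound}
|T_s(z)|_v\le c_ve^{sG_v(z)}\qquad(s\ge0).
\end{equation}
Fix a finite pole $\beta$ of $R$, and write $R=R_1/R_2$ in lowest terms. For $|z-\beta|_v\le1$, coprimality gives $\max(|R_1|_v,|R_2|_v)\ge1/c_v$, while $|R_2|_v\le c_v|z-\beta|_v$. With \eqref{root}, this gives
\begin{equation}\label{pole}
|\alpha-\beta|_v^{-1}\le c_ve^{2nG_v(\alpha)}\qquad\text{when }p_n(\alpha)=0.
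\end{equation}
Let $S$ be a finite set of places, containing the infinite ones, outside which $c_v=1$, the coefficients of $Q,p_0,p_1$ are integral, and the leading coefficients of all the $p_n$ are units. For $v\notin S$, every root of $p_n$ has $G_v=0$.

We next show that every ordinary root has a conjugate unusually far from the limiting set, and that few roots are so far from it. The first proof uses an interpolation determinant, in the spirit of Cantor and Straus \cite{CS}.

\begin{prop}\label{peak}
Let $\delta=1/(40k)$. Every ordinary root of $p_n$ has a conjugate $\alpha$ over $K$ with $G_v(\alpha)\ge\delta(\log n)/n$ for some $v\in S$.
\end{prop}

\begin{proof}
Suppose that this fails for the conjugates $\alpha_1,\dots,\alpha_d$, and put $m=\lfloor n^{1/2}\rfloor$. The functions
\[
T_0,\dots,T_{d-m-1},\quad (z-\beta)^{-1},\dots,(z-\beta)^{-m}
\]
form a basis of the space of polynomials of degree less than $d$ divided by $(z-\beta)^m$. So the determinant $E$ of their values at the $\alpha_i$ is nonzero, and $E^2\in K$. By \eqref{Tbound} and \eqref{pole}, $|E|_v\le1$ for $v\notin S$. For $v\in S$, expanding the determinant and using \eqref{total} gives
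\begin{equation}\label{Ebound}
\log|E|_v\le\log d!+(d+m^2)\log c_v+d\sum_iG_v(\alpha_i)+2\delta m^2\log n=\mathcal O(n\log n).
\end{equation}
By the product formula, $\log|E|_v\ge-\mathcal O(n\log n)$ for each fixed $v$.

Let $P\in\mathbb C_v[z]$ have degree at most $d-m$, and multiply the last $m$ functions by $P$. For $1\le l\le m$, the function $P(z)(z-\beta)^{-l}$ equals $P(\beta)(z-\beta)^{-l}$ plus a combination of earlier members of the basis. The determinant therefore becomes $P(\beta)^mE$. Estimating it as in \eqref{Ebound} and taking $m$-th roots, we obtain
\begin{equation}\label{nopeak}
|P(\beta)|_v\le e^{\mathcal O(n^{1/2}\log n)}\max_i|P(\alpha_i)|_v .
\end{equation}
We contradict this with a polynomial of degree $\mathcal O(n^{4/5})$, which \eqref{deg} permits. There are two cases.

\begin{enumerate}
\item Suppose that $\beta$ is not a Chebyshev point. By Kronecker's theorem, $G_v(\beta)>0$ for some $v$. Take $P=t^j+t^{-j}$ with $j=\lfloor n^{4/5}\rfloor$. Then $|P(\alpha_i)|_v\le3$, while $|P(\beta)|_v\ge\frac12e^{jG_v(\beta)}$. This contradicts \eqref{nopeak}.

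\item Suppose that $\beta$ is a Chebyshev point. Take $v$ infinite, so that $Q(\beta)\in[-2,2]$. Put
\[
P_1=1-\frac{(Q-Q(\beta))^2}{32},\qquad P_2=\prod_{\beta'}\frac{z-\beta'}{\beta-\beta'},\qquad
P=P_1^{\lfloor n^{4/5}\rfloor}P_2^{\lfloor n^{3/5}\rfloor},
\]
where $\beta'$ runs over the distinct solutions of $Q(z)=Q(\beta)$ other than $\beta$. Then $P(\beta)=1$. The $\alpha_i$ are bounded, and $Q(\alpha_i)$ is within $\mathcal O((\log n)/n)$ of $[-2,2]$. Hence
\[
|P_1(\alpha_i)|\le1-|Q(\alpha_i)-Q(\beta)|^2/32+\mathcal O((\log n)/n).
\]
If $|P_2(\alpha_i)|\le\frac12$, then $|P(\alpha_i)|\le e^{-cn^{3/5}}$. Otherwise $\alpha_i$ is bounded away from every $\beta'$, and \eqref{pole} gives $|Q(\alpha_i)-Q(\beta)|\ge cn^{-2\delta k}=cn^{-1/20}$. Then $|P(\alpha_i)|\le\exp(-cn^{7/10}+\mathcal O(n^{3/5}))$. Again \eqref{nopeak} is contradicted.\qedhere
\end{enumerate}
\end{proof}

\begin{prop}\label{tail}
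For each place $v$ and each $\eta>0$, there is $\theta>0$ such that only $\mathcal O(n^{1-\theta})$ roots of $p_n$ satisfy $G_v(\alpha)\ge\eta(\log n)/n$.
\end{prop}

\begin{proof}
Fix $\varepsilon>0$ smaller than every positive value of $G_v$ at a finite pole of $R$. By \eqref{total}, only $\mathcal O(1)$ roots have $G_v\ge\varepsilon$. The other roots in question lie in a bounded set and have $|R(\alpha)|_v\ge n^{2\eta}/2$. So each lies within $\rho=n^{-\eta'}$ of a finite pole $\beta'$ of $R$, for a fixed $\eta'>0$. By continuity, $G_v(\beta')=0$.

If $v$ is finite, $G_v$ vanishes near $\beta'$ and there are no such roots. If $v$ is infinite, then $G_v=\mathcal O(\rho^{1/2})$ on the disc $|z-\beta'|\le2\rho$, and the recurrence gives $|p_n|=\mathcal O(ne^{nG_v})$ there. By \eqref{crit}, $|p_n(\beta')|=|p_0(\beta')|\ne0$. Jensen's formula bounds the number of roots within $\rho$ of $\beta'$ by $\mathcal O(n\rho^{1/2}+\log n)$.
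\end{proof}

\subsection{Independence of the roots and the Galois group}

For the application to lattices, we now allow a fixed finite list of recurrences, none of Chebyshev type, with a common index $n$. Each root is labelled by its recurrence and takes its multiplier from it. We use the union of the sets $S$ and the least of the numbers $\delta$.

Put two ordinary roots in the same \emph{class} if their multipliers are multiplicatively dependent. This is an equivalence relation preserved by $\mathcal G=\Gal(\overline K/K)$. By Proposition \ref{classes}, the classes have bounded size.

\begin{prop}\label{indep}
Fix $r\geq1$. For large $n$, every ordered $r$-tuple of distinct classes has a $\mathcal G$-orbit of size at least $cn^r/(\log n)^{\kappa_r}$.
\end{prop}

\begin{proof}
Choose roots $\alpha_1,\dots,\alpha_r$ in these classes, with multipliers $t_1,\dots,t_r$. If the $t_i$ are multiplicatively independent, then (AD) and \eqref{small} give
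\begin{equation}\label{tuple}
[K(\alpha_1,\dots,\alpha_r):K]\ge cn^r/(\log n)^{\kappa_r}.
\end{equation}
This suffices, as the classes have bounded size. For $r\le2$, independence holds by definition.

Suppose that $\prod t_i^{e_i}=1$, with $|e_1|=\max|e_i|>0$. After conjugating the tuple, Proposition \ref{peak} gives $G_v(\alpha_1)\ge\delta(\log n)/n$ for some $v\in S$. For every $\sigma\in\mathcal G$ fixing $\alpha_1$, we have $\sum e_i\log|\sigma t_i|_v=0$. Hence
\[
G_v(\sigma\alpha_i)\ge\frac{\delta\log n}{rn}\qquad\text{for some }i\ge2 .
\]
One index $i$ must serve for a proportion at least $1/r$ of these $\sigma$. So at least that proportion of the conjugates of $\alpha_i$ over $K(\alpha_1)$ satisfy the last inequality. By Proposition \ref{tail}, $\alpha_i$ has degree $\mathcal O(n^{1-\theta})$ over $K(\alpha_1)$. Thus $[K(\alpha_1,\alpha_i):K]=\mathcal O(n^{2-\theta})$, contrary to \eqref{tuple} for pairs.
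\end{proof}

Large orbits force alternating groups, by the following statement. It is proved in the appendix.

\begin{prop}\label{group}
There are absolute constants $r_0,m_0$ with this property. If $H$ is a primitive permutation group of degree $m\ge m_0$, and every $r_0$-tuple of distinct points has an orbit of size greater than $m^{r_0-1}$, then $H\supseteq\Alt(m)$.
\end{prop}

Put $\kappa=\kappa_2+1$. We now allow arbitrary complex coefficients again.

\begin{theorem}\label{galois}
Take finitely many recurrences \eqref{rec} over a finitely generated field $K\subset\mathbb C$, each with coprime initial polynomials and none of Chebyshev type. For every large $n$, one can discard $\mathcal O(1)$ of the roots of their $n$-th polynomials, counted with multiplicity, so that the following hold.
\begin{enumerate}
\item The remaining roots are simple, and are divided into classes of size $\mathcal O(1)$.
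\item The set of classes is divided into blocks $\Lambda_1,\dots,\Lambda_s$, with $|\Lambda_i|\ge n/(\log n)^\kappa$.
\item A subgroup $\mathcal A$ of $\Gal(\overline K/K)$ permutes the classes, and induces on them the full product $\Alt(\Lambda_1)\times\dots\times\Alt(\Lambda_s)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $K$ be a number field; the general case is reduced to this one in the appendix. Keep the ordinary roots. Propositions \ref{few} and \ref{classes} give the first statement.

In each orbit $\Omega$ of $\mathcal G$ on the classes, choose a minimal block of imprimitivity $\Lambda$ with more than one element, allowing $\Lambda=\Omega$. A pair in $\Lambda$ has an orbit of size at most $|\Omega||\Lambda|$, and $|\Omega|=\mathcal O(n)$. Proposition \ref{indep} gives $|\Lambda|\ge cn/(\log n)^{\kappa_2}$. Let the $\Lambda_i$ be all the translates of the chosen blocks. This proves the second statement, with $s=\mathcal O((\log n)^{\kappa_2})$.

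By minimality, the stabilizer of $\Lambda_i$ induces a primitive group $H_i$ on it. The $\mathcal G$-orbit of a tuple in $\Lambda_i$ is at most $s$ times as large as its $H_i$-orbit. Propositions \ref{indep} and \ref{group} give $H_i\supseteq\Alt(\Lambda_i)$.

Let $\mathcal N$ be the subgroup preserving every block. Its image in $H_i$ is normal, with quotient a section of $\Sym(s)$. As $s<|\Lambda_i|$, this image contains $\Alt(\Lambda_i)$. So $\mathcal A=[\mathcal N,\mathcal N]$ induces exactly $\Alt(\Lambda_i)$ on each block.

A subgroup of a product of nonabelian simple groups is the whole product if it maps onto each pair of factors. Suppose that this fails for $\Lambda_i,\Lambda_j$. By Goursat's lemma, the image of $\mathcal A$ is then the graph of an isomorphism, which comes from a bijection $\Lambda_i\to\Lambda_j$. The graph of that bijection is the only $\mathcal A$-orbit of size $|\Lambda_i|$ in $\Lambda_i\times\Lambda_j$. Since $\mathcal G$ normalizes $\mathcal A$, a pair of corresponding classes has a $\mathcal G$-orbit of size at most $s^2|\Lambda_i|$. This contradicts Proposition \ref{indep}.
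\end{proof}

\begin{theorem}\label{dich}
Let the recurrence \eqref{rec} be defined over a finitely generated field $K\subset\mathbb C$, with $p_0,p_1$ coprime.
\begin{enumerate}
\item If $\Delta$ divides $Q^2+4\gamma$, there is an integer $\ell$ such that, for large $n$, each root $\alpha$ of $p_n$ satisfies
\[
Q(\alpha)=2\sqrt{-\gamma}\,\cos\frac{j\pi}{2kn+\ell}
\]
for some integer $j$. In particular $\mu(\alpha)\le k$.
\item Otherwise, for every large $n$, all but $\mathcal O(1)$ roots of $p_n$, counted with multiplicity, satisfy
\[
\mu(\alpha)\ge n/(\log n)^\kappa .
\]
In particular they are not expressible by radicals. If $K$ is a number field, the exceptions belong to a fixed finite set of Chebyshev points.
\end{enumerate}
\end{theorem}

\begin{proof}
The first part is Proposition \ref{exact}. For the second, let the class of $\alpha$ lie in $\Lambda_i$. Every class in $\Lambda_i$ contains a conjugate of $\alpha$, so an element of $\mathcal A$ fixing all conjugates of $\alpha$ acts trivially on $\Lambda_i$. Hence $\Alt(\Lambda_i)$ is a section of the Galois group of $\alpha$, and \eqref{section} applies. The last sentence was shown in the proof of Proposition \ref{few}.
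\end{proof}

Since $\mu(\alpha)\le\deg p_n=kn+\mathcal O(1)$, the second part is optimal up to the logarithmic factor.

\section{Closed forms for spectra of chains and periodic graphs}

Determinants of periodic tridiagonal matrices were expressed through Chebyshev polynomials by R\'ozsa \cite{Rozsa}; see \cite{BA} for a general account. Explicit eigenvalues are known in special situations. These include $2$-Toeplitz matrices of odd order, for which the even order is described only by an implicit equation \cite{Gover}, and Toeplitz matrices with certain modified end entries \cite{Yueh}. Theorem \ref{dich} supplies the converse to results of this kind.

\subsection{Tridiagonal $k$-Toeplitz matrices with a closed-form spectrum}

Let $M_n$ be tridiagonal of order $nk$, with diagonal entries $a_j$ and off-diagonal products $u_j=(M_n)_{j,j+1}(M_n)_{j+1,j}\ne0$, both of period $k$. Let $K$ contain these numbers. Put
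\[
U=\begin{bmatrix}z-a_1&-u_1\\1&0\end{bmatrix}\cdots\begin{bmatrix}z-a_k&-u_k\\1&0\end{bmatrix}
=\begin{bmatrix}A&B\\C&D\end{bmatrix}.
\]
Here $A$ is the characteristic polynomial of one cell, and $-B/u_k$ and $C$ are those of the cell with its last and its first site deleted. As in \cite{HV}, the polynomial $p_n=\det(zI-M_n)=(U^n)_{11}$ satisfies \eqref{rec} with $Q=A+D$, $\gamma=-u_1\cdots u_k$, $p_0=1$ and $p_1=A$. Therefore
\begin{equation}\label{chain}
\Delta=-BC,\qquad Q^2+4\gamma=(A-D)^2+4BC,\qquad R+2=-\frac{(A-D)^2}{BC}.
\end{equation}

\begin{theorem}\label{chains}
For a complex chain with all $u_j\neq0$, exactly one of the following holds.
\begin{enumerate}
\item $BC$ divides $(A-D)^2$. There are then numbers $b_1,b_2$, equal if $k$ is odd, such that each $M_n$ has the characteristic polynomial of the chain with diagonal $b_1,b_2,b_1,\dots$ and all off-diagonal products $u_k$. Its eigenvalues satisfy
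\[
(\lambda-b_1)(\lambda-b_2)=4u_k\cos^2\frac{j\pi}{nk+1},\qquad j\in\mathbb Z .
\]
\item For every large $n$, all but $\mathcal O(1)$ eigenvalues of $M_n$ have $\mu(\lambda)\ge n/(\log n)^\kappa$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{chain} and Theorem \ref{dich}, only the description in the first case needs proof. There $R$ is a quadratic polynomial, with $R+2=(z-b_1)(z-b_2)/u_k$ for some $b_1,b_2$. Normalize to $\gamma=-1$. At the pole of $t$, the functions $\varphi$ and $\psi=\Delta/\varphi$ grow like $z^k$ and $z^{k-2}$. So Proposition \ref{exact} reads $g^k=\pm t^{-2}$. At a point where $R=2$ we have $g=1$ and $Q^2-4=(R-2)\Delta=0$, so the sign is $+$.

Write $g=y^{-2}$. Then $t=\pm y^k$, and \eqref{binet} becomes
\[
p_n=\frac{t^n-gt^{-n}}{1-g}=\pm W_{nk},\qquad W_N=\frac{y^{N+1}-y^{-N-1}}{y-y^{-1}},\qquad (y+y^{-1})^2=\frac{(z-b_1)(z-b_2)}{u_k}.
\]
If $k$ is odd, $W_k$ is $y+y^{-1}$ times a nonzero polynomial in $z$. Then $y+y^{-1}\in\mathbb C(z)$, which forces $b_1=b_2$. In either case $W_{nk}$ is, up to a constant, the characteristic polynomial of the stated chain.
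\end{proof}

\begin{Corollary}
Let the $a_j$ be real and the $u_j$ positive, as in a Hermitian chain. The first case of Theorem \ref{chains} holds if and only if all $u_j$ are equal and $a_{j+2}=a_j$ for all $j$ modulo $k$.
\end{Corollary}

\begin{proof}
Such a chain has the displayed eigenvalues, so it belongs to the first case. Conversely, in the first case the identity $Q^2-4=(R-2)\Delta$ shows that $BC$ is a constant multiple of $W_{k-1}^2$. Both $B$ and $C$ have degree $k-1$ and simple zeros, since they come from real Jacobi matrices.

If $k$ is odd, $W_{k-1}$ is a polynomial in $z$, and $C$ must be proportional to it. If $k$ is even, $W_{k-1}=(y+y^{-1})V(z)$ with $V$ a polynomial, and $C$ must be proportional to $(z-b_2)V$, after exchanging $b_1$ and $b_2$ if necessary. In both cases $A$ and $C$ are those of the alternating chain. The Euclidean algorithm applied to $A$ and $C$ recovers $a_1,\dots,a_k$ and $u_1,\dots,u_{k-1}$, so the two chains have the same $a_j$ and $u_j$.
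\end{proof}

An incomplete last cell, or fixed pieces attached to the two ends, only replaces $(U^n)_{11}$ by the product of $U^n$ with a fixed row and a fixed column. The recurrence still holds. Theorem \ref{dich} decides these cases too, including Laplacians of chains, once the common factor of $p_0$ and $p_1$ is removed.

\subsection{Examples of chains}

\begin{enumerate}
\item For order $nk+k-1$, removing the common factor leaves $p_0=1$ and $p_1=Q$. Then $\Delta=-\gamma$ is constant, so a Chebyshev formula always exists at these orders.

\item For $k=2$ and even order, $BC=-u_2(z-a_1)(z-a_2)$ and $A-D=(z-a_1)(z-a_2)+u_2-u_1$. So if $u_1\ne u_2$, the implicit equation of \cite{Gover} is not solvable by radicals for any large $n$.

\item Take zero diagonal and unit couplings, and change the first and last diagonal entries to $\xi$ and $\eta$. Up to a power of $t$,
\[
g=\frac{(1-\xi t)(1-\eta t)}{(t-\xi)(t-\eta)} .
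\]
The recurrence is of Chebyshev type exactly when $\xi\eta=1$ or $\xi,\eta\in\{0,1,-1\}$.

\item The chains $S_k$ of \cite{HV} have constant diagonal, which we take to be zero, and products $u_j=\pm1$ that alternate within a cell. All of them fall under the second case of Theorem \ref{chains}. For $k=2$ this is the second example. For odd $k\ge3$, the first case would give $b_1=b_2=0$ from the trace of $M_1$, and then $u_1+\dots+u_{k-1}=(k-1)u_k$ from the trace of $M_1^2$. But the left side is zero.

\item Positivity is needed in the corollary. For $(a_j)=(2,0,-2)$ and $(u_j)=(-1,-1,1)$, we have $B=-(z-1)^2$, $C=(z+1)^2$ and $A-D=z^3-z$. This chain has least period three, and its eigenvalues are $2\cos\frac{j\pi}{3n+1}$ for $1\le j\le3n$.
\end{enumerate}

\subsection{Graphs formed by Kronecker sums and products}

The eigenvalues of a Kronecker sum of $r$ matrices, with algebraic multiplicity, are the sums $\alpha_1+\dots+\alpha_r$ of one eigenvalue of each. For a Kronecker product they are the products $\alpha_1\cdots\alpha_r$. Such a number can be simpler than its terms, as $\alpha+(-\alpha)$ shows. The next theorem says that this is rare.

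\begin{theorem}\label{lattice}
Fix $r$ periodic chains with nonzero couplings, possibly with fixed end pieces, none of whose recurrences is of Chebyshev type. Let $K$ be generated by their entries. Take $n$ cells of each, and form the Kronecker sum or the Kronecker product. For large $n$, all but $\mathcal O(n^{r-1})$ of its eigenvalues, counted with multiplicity, have algebraic multiplicity $\mathcal O(1)$ and satisfy $\mu(\lambda)\ge n/(\log n)^\kappa$.
\end{theorem}

\begin{proof}
Apply Theorem \ref{galois}, and discard also the roots of the removed common factors. All but $\mathcal O(n^{r-1})$ tuples $(\alpha_1,\dots,\alpha_r)$ consist of remaining roots from $r$ distinct classes. Let $\lambda$ be the sum of such a tuple, and suppose that also $\lambda=\alpha_1'+\dots+\alpha_r'$.

We claim that the class of each $\alpha_i$ contains some $\alpha'_j$. Suppose that this fails for $\alpha_1$, whose class lies in the block $\Lambda$. Consider the elements of $\mathcal A$ that fix the classes, where defined, of the other $2r-1$ roots. They move the class of $\alpha_1$ to at least $|\Lambda|-2r$ positions. But each of the other roots takes only $\mathcal O(1)$ values under them, and these values determine the image of $\alpha_1$. This contradiction proves the claim.

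So $\lambda$ determines its set of $r$ classes, and its multiplicity is $\mathcal O(1)$. An element of $\mathcal A$ fixing all conjugates of $\lambda$ preserves every $\mathcal A$-translate of this set, and therefore acts trivially on $\Lambda$. Hence $\Alt(\Lambda)$ is a section of the Galois group of $\lambda$, and \eqref{section} applies. The proof for products is the same, since the remaining roots have many conjugates and so are nonzero.
\end{proof}

\section{Summary}

For the recurrence \eqref{rec} with coprime initial polynomials, one polynomial division decides whether the roots have a closed form. If $\Delta$ divides $Q^2+4\gamma$, they solve equations of degree $k$ at Chebyshev angles. Otherwise, for every large $n$, all but boundedly many of them need an equation of degree at least $n/(\log n)^\kappa$, even when radicals are free. For chains of whole cells with nonzero couplings, the only closed-form spectrum is that of constant coupling with a diagonal of period at most two. The obstruction persists for almost all eigenvalues of Kronecker sums and products of the other chains. We have not determined whether the logarithmic factor can be removed, nor a practical bound on how large $n$ must be.

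\section*{Appendix}

\subsection*{Proof of Proposition \ref{group}}

We first show that $H$ contains an element $x\ne1$ with at most $m^b$ conjugates, for an absolute integer $b$. If $H$ has an abelian minimal normal subgroup, that subgroup is regular, and any of its nontrivial elements will do.

Otherwise a minimal normal subgroup is a power $T^j$ of a nonabelian simple group. Here $j\le m^2$, since $|T|^j\le m!$. An element $x$ of one factor has at most $j\,|x^{\operatorname{Aut}T}|$ conjugates in $H$. So it suffices to find $x\ne1$ with $|x^{\operatorname{Aut}T}|\le m^{\mathcal O(1)}$, given that $T$ embeds in $\Sym(m)$. We use the classification of finite simple groups, and may ignore finitely many $T$.

For an alternating group, take a $3$-cycle. For a group of Lie type and rank $l$ over $\mathbb F_q$, we have $m\ge q^{cl}$ with $c>0$ absolute, and $|\operatorname{Out}T|\le q^{\mathcal O(1)}$; see \cite[Chapter 5]{KL}. For the exceptional types, $|T|\le q^{\mathcal O(1)}$, so any $x$ will do. For the classical types, take a long root element. On the natural module it differs from the identity by a matrix of rank at most two, so it has $q^{\mathcal O(l)}$ conjugates in $T$. This gives $x$ in all cases.

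Put $r_0=2(b+1)$. Suppose that $x$ moves at least $3(b+1)$ points. A cycle of length $l\ge2$ contains at least $l/3$ disjoint pairs of consecutive points. So we can choose $\omega_1,\dots,\omega_{b+1}$ such that
\[
(\omega_1,\dots,\omega_{b+1},x\omega_1,\dots,x\omega_{b+1})
\]
has distinct entries. A translate of this tuple is determined by its first $b+1$ entries and a conjugate of $x$. Its orbit therefore has size at most $m^{2b+1}=m^{r_0-1}$, contrary to the hypothesis.

Thus $x$ moves fewer than $3(b+1)$ points. By a theorem of Jordan \cite[Section 3.3]{DM}, a primitive group with a nontrivial element moving boundedly many points contains the alternating group once its degree is large. \qed

\subsection*{Theorem \ref{galois} for transcendental coefficients}

Normalize each recurrence to $\gamma=-1$. Choose a finitely generated, integrally closed $\mathbb Q$-algebra $\mathcal R$ with fraction field $K$. For each recurrence, let it contain the coefficients of $Q,p_0,p_1$ and of a B\'ezout identity for $p_0,p_1$. Let it also contain the inverses of the leading coefficients of $Q$, $\Delta$ and all the $p_n$, and of one nonzero coefficient of the remainder of $Q^2-4$ modulo $\Delta$. Finitely many inverses suffice for this.

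Fix a maximal ideal $\mathfrak m$. Then $K_0=\mathcal R/\mathfrak m$ is a number field. The reduced recurrences have the same degrees and coprime initial polynomials, and none is of Chebyshev type. So the theorem holds for them over $K_0$.

The roots of the $p_n$ lie in the integral closure of $\mathcal R$ in their common splitting field. Choose a maximal ideal of this ring above $\mathfrak m$. Its decomposition group maps onto the Galois group of the residue extension \cite[VII, Proposition 2.5]{Lang}. Discard the $\mathcal O(1)$ roots whose reductions are not ordinary. Since ordinary roots are simple, reduction is a bijection from the remaining labelled roots onto the ordinary ones, and it commutes with the decomposition group. Pulling back the classes, the blocks and the subgroup $\mathcal A$ proves the theorem over $K$. \qed

\begin{thebibliography}{99}\small

\bibitem{HV} M. Hariprasad, M. Venkatapathi, Semi-analytical solutions for eigenvalue problems of chains and periodic graphs, arXiv:1506.05317.

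\bibitem{BDEG} M. J. Bannister, W. E. Devanny, D. Eppstein, M. T. Goodrich, The Galois complexity of graph drawing, J. Graph Algorithms Appl. 19 (2015) 619--656.

\bibitem{BGS} L. Bary-Soroker, D. Garzoni, S. Sodin, Irreducibility of the characteristic polynomials of random tridiagonal matrices, arXiv:2502.17218.

\bibitem{SSS} W. Sawin, M. Shusterman, M. Stoll, Irreducibility of polynomials with a large gap, arXiv:1803.10811.

\bibitem{FG} M. Filaseta, S. Garoufalidis, Factorization of polynomials in hyperbolic geometry and dynamics, arXiv:2209.08449.

\bibitem{AD} F. Amoroso, S. David, Le probl\`eme de Lehmer en dimension sup\'erieure, J. Reine Angew. Math. 513 (1999) 145--179.

\bibitem{AZ} F. Amoroso, U. Zannier, A relative Dobrowolski lower bound over abelian extensions, Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4) 29 (2000) 711--727.

\bibitem{AM} F. Amoroso, D. Masser, Lower bounds for the height in Galois extensions, Bull. London Math. Soc. 48 (2016) 1008--1012.

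\bibitem{Lang65} S. Lang, Division points on curves, Ann. Mat. Pura Appl. (4) 70 (1965) 229--234.

\bibitem{CS} D. C. Cantor, E. G. Straus, On a conjecture of D. H. Lehmer, Acta Arith. 42 (1982) 97--100.

\bibitem{Rozsa} P. R\'ozsa, On periodic continuants, Linear Algebra Appl. 2 (1969) 267--274.

\bibitem{BA} J. Brox, H. Albuquerque, The determinant, spectral properties, and inverse of a tridiagonal $k$-Toeplitz matrix over a commutative ring, arXiv:2106.13157.

\bibitem{Gover} M. J. C. Gover, The eigenproblem of a tridiagonal 2-Toeplitz matrix, Linear Algebra Appl. 197/198 (1994) 63--78.

\bibitem{Yueh} W.-C. Yueh, Eigenvalues of several tridiagonal matrices, Appl. Math. E-Notes 5 (2005) 66--74.

\bibitem{KL} P. Kleidman, M. Liebeck, The Subgroup Structure of the Finite Classical Groups, Cambridge University Press, 1990.

\bibitem{DM} J. D. Dixon, B. Mortimer, Permutation Groups, Springer, 1996.

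\bibitem{Lang} S. Lang, Algebra, revised third edition, Springer, 2002.

\end{thebibliography}
\end{document}
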